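# BATCHED ONLINE LINEAR PROGRAMMING FOR EXPERT ROUTING WITH AN ADDITIVE BATCHING COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixture-of-experts router that balances its experts with dual prices typically updates them once per batch, from load counts alone. For $H$ tokens and $U$ updates, the stochastic online linear programming (SOLP) analysis bounds the normalized score shortfall and constraint violation by $O(1/\sqrt U)$, however large the batches are. We keep its projected gradient update and replace greedy selection by a randomized soft top-$k$ rule. Consider $E$ experts, a budget of $k$ experts per token, and $H\ge E/k$ i.i.d. score vectors from any unknown distribution on $[0,1]^E$. The expected shortfall and $\ell_1$ violation are then

$$O\Big(\frac{k(1+\log(E/k))}{U}+\sqrt{\frac{kE}{H}}\Big).$$

For integer $k\le E/2$ and $kH/E$ above an absolute constant, we prove a lower bound that matches this rate up to the logarithm in the first term. It applies to every router whose rule is frozen within a batch. We also show that greedy selection with a constant dual step cannot beat $1/\sqrt U$. Our master theorem extends the upper bound to dependence within sequences, unequal batches, budgets pooled across layers, and general packing constraints.

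## 1 INTRODUCTION AND CONTRIBUTION

A mixture-of-experts (MoE) layer sends each token to a few of its experts. The router should choose experts with high affinity scores, and it should give all experts about the same amount of work. A common way to reconcile these goals is to subtract a price from each score and raise the prices of overloaded experts (Wang et al., 2024).

The SOLP paper (Anonymous, 2026) analyzes this mechanism as an online linear program. Prices follow online gradient descent (OGD) and change every $K$ tokens, so that $H=KU$. Its main guarantee, stated in its Corollary 1, is a normalized error of order $1/\sqrt U$. In cumulative terms this is $\sqrt{KH}$, so batching multiplies the error by $\sqrt K$. The training batches in that paper have $K=16{,}384$.

We show that the same feedback suffices for cumulative error of order $K+\sqrt H$. The routing results below assume exogenous scores in $[0,1]$ with a common distribution, arriving in independent sequences of length $T$. The i.i.d. case is $T=1$.

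- **An additive cost of batching** (Sections 3–4). For $H\ge TE/k$, the expected shortfall and violation are $O\big(k(1+\log(E/k))/U+\sqrt{TkE/H}\big)$. The controller stores $O(E)$ numbers and performs $O(E)$ operations per batch. No density, margin or non-degeneracy condition is needed.
- **Stronger notions of balance** (Section 4). The violation bound holds in $\ell_1$, even when each expert is charged for its own worst window of batches. We also bound the average imbalance of individual batches.
- **Lower bounds** (Section 4). For integer $k\le E/2$ and $kH/(TE)$ above an absolute constant, the minimax error of frozen routers is $\Theta\big(k/U+\sqrt{TkE/H}\big)$. Greedy OGD with any constant step has worst-case error $\Omega(1/\sqrt U)$.
- **A master allocation theorem** (Appendices A–B). It allows arbitrary batch sizes, nonnegative consumption matrices and convex load constraints.

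We next describe the closest earlier work and the ideas we borrow.

**Gradient updates vs. re-solving.** Dual first-order methods have $O(\sqrt H)$ regret when prices change after every request (Agrawal & Devanur, 2015; Balseiro et al., 2023). With one step per $K$ requests, Jiang et al. (2020) obtain $O(\sqrt{KH})$, as does SOLP. That order is optimal for adversarial batched online convex optimization (Qiao & Wu, 2026), so a better worst-case dual regret bound cannot improve it.

Methods that store individual requests and re-solve linear programs need few solves (Agrawal et al., 2014). They attain smaller regret under further assumptions. Xu et al. (2024) assume densities and non-degeneracy and delay some decisions. Li, Wang & Zhang (2024) assume finite support and update counters after each request. For MoE biases, Han & Zhong (2025) prove logarithmic regret through strong convexity of the expected dual objective, which fails for general distributions.

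**The optimization foundation.** Our iteration is a stochastic Bregman primal–dual method (Chambolle & Pock, 2016) whose primal variable is the routing policy. Its primal step is optimistic in the sense of Rakhlin & Sridharan (2013). Additive batch costs are familiar for smooth stochastic problems (Juditsky et al., 2011; Dekel et al., 2012). The routing dual, however, is nonsmooth, and the usual primal–dual analysis of transport problems loses the square root of the dimension (Chambolle & Contreras, 2022).

For offline transport with exact gradients, that loss was removed by Jambulapati et al. (2019) using area convexity. Li et al. (2023) removed it using regularized extragradient steps, with clipped duals and step sizes scaled by the marginals. We borrow the $\ell_1$ penalty viewpoint and this scaling. The representation of entropic iterates by a temperature and accumulated duals appears in Assadi et al. (2022) and Burns & Liang (2026).

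In our setting every iterate is deployed and yields one noisy measurement. The step we have not found in earlier work charges both the curvature and the variance of an overloaded expert to the amount discarded when its price is clipped.

## 2 THE ROUTING MODEL

Fix integer guardrails $0\le k_{\min}\le k_{\max}\le E$ and a positive target $k\in[k_{\min},k_{\max}]$. Put $\rho=k/E$ and

$$\mathcal P=\{x\in[0,1]^E:\ k_{\min}\le \mathbf 1^\top x\le k_{\max}\}.$$

Token $i$ reveals a score $c_i\in[0,1]^E$ and receives an assignment $x_i\in\mathcal P\cap\{0,1\}^E$. There are $U$ batches of $K$ tokens. The load $\ell_u$ is the sum of the $x_i$ in batch $u$.

**Scores.** Each batch consists of $K/T$ sequences of $T$ tokens. Distinct sequences are independent, and every score has the same unknown marginal law $\mathcal D$. Dependence within a sequence is arbitrary.

**Frozen routers.** A router is *frozen* if $x_i$ depends only on $c_i$, the index $i$, the earlier batches, and randomness independent of the scores. Such a router can process a whole batch in parallel. Our main router, like that of SOLP, uses earlier batches only through their loads.

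## 3 THE ROUTING LP AND THE ANNEALED ALGORITHM

**Primal LP.** The benchmark is the hindsight program

$$\mathrm{OPT}_H=\max\Big\{\sum_i c_i^\top x_i:\ x_i\in\mathcal P,\ \sum_i x_i=H\rho\mathbf 1\Big\}.$$

The balance constraint implies the compute budget, so one price per expert is enough.

**Selection rule.** Start from $\lambda_0=0$. In batch $u$, a token with score $c$ computes

$$\theta=\frac1{128}\Big(uc-\sum_{v<u}\lambda_v-\lambda_{u-1}\Big),\qquad \pi_e=\min\{1,\ \rho\exp(\theta_e-\kappa)\}. \tag{1}$$

Take $\kappa=0$ if this gives $\pi\in\mathcal P$. Otherwise choose $\kappa$ so that the violated guardrail holds with equality.

The token then uses systematic sampling (Madow, 1949). It lays half-open intervals of lengths $\pi_e$ end to end and selects those that meet a uniformly shifted integer grid. Expert $e$ is selected with probability $\pi_e$. The number selected is the floor or the ceiling of $\mathbf 1^\top\pi$, so the guardrails always hold. The shifts are independent across tokens.

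**Dual update.** With $s=K\rho+\sqrt{TH\rho}+8T$, set

$$\lambda_{u,e}=\operatorname{clip}\Big(\lambda_{u-1,e}+\frac 8s(\ell_{u,e}-K\rho),\,-8,\,8\Big). \tag{2}$$

This is ordinary projected OGD. The change from SOLP lies in (1), which responds to an average of past prices at a temperature of order $1/u$.

## 4 THEORETICAL GUARANTEES

**Errors relative to hindsight.** Define

$$\mathrm{Reg}_H=\frac1H\Big(\mathrm{OPT}_H-\sum_i c_i^\top x_i\Big),\qquad \mathrm{Viol}_H=\frac1H\Big\|\sum_u(\ell_u-K\rho\mathbf 1)\Big\|_1 .$$

The second quantity dominates both the budget violation and the $\ell_2$ balance violation used in SOLP. We also consider two stricter measures:

$$\mathrm{Win}_H=\frac1H\sum_e\max_I\Big|\sum_{u\in I}(\ell_{u,e}-K\rho)\Big|,\qquad \mathrm{Imb}_H=\frac1H\sum_u\|\ell_u-K\rho\mathbf 1\|_1 .$$

Here $I$ ranges over intervals of batches.

**Why a large dual step becomes safe.** Under greedy selection, a small price change can move an entire batch. Small steps then converge slowly, while large steps oscillate. Under (1), a price change $\delta$ costs only about $\sum_e(\text{expected load of }e)\,\delta_e^2$. The dual step pays for this cost when loads are $O(s)$. A much larger load forces the clip in (2) to discard most of it. The price box is wider than an exact penalty requires, and this slack pays for the discarded part.

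**Corollary 1 (Convergence rates for MoE routing).** *In the model of Section 2, suppose $H\ge TE/k$, and put*

$$\varepsilon=\frac{k(1+\log(E/k))}{U}+\sqrt{\frac{TkE}{H}}.$$

*The router (1)–(2) satisfies*

$$\mathbb E\,\mathrm{Reg}_H\le198\,\varepsilon,\qquad \mathbb E\,\mathrm{Viol}_H\le\mathbb E\,\mathrm{Win}_H\le99\,\varepsilon,\qquad \mathbb E\,\mathrm{Imb}_H\le160\sqrt U\,\varepsilon .$$

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $k\le E/2$ be a positive integer and let $H\ge C_0TE/k$. For every frozen router, some score process in the model of Section 2 gives*

$$\mathbb E[\mathrm{Reg}_H+\mathrm{Viol}_H]\ge c_0\Big(\frac kU+\sqrt{\frac{TkE}H}\Big).$$

**Proposition 3 (Replay removes the logarithm).** *Let $H\ge TE/k$. There is a frozen router, which processes the stored scores of finished batches one sequence at a time, with $\mathbb E\,\mathrm{Reg}_H$ and $\mathbb E\,\mathrm{Viol}_H$ at most $O\big(k/U+\sqrt{TkE/H}\big)$.*

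**Proposition 4 (Greedy OGD is slower).** *Let $E=2$ and $k_{\min}=k=k_{\max}=1$, and let $U$ be even. Route each token to a maximizer of $c_e-\lambda_e$. Update the difference $\mu=\lambda_1-\lambda_2$, starting from $0$, by*

$$\mu\leftarrow\operatorname{clip}\big(\mu+\eta(\ell_{u,1}-\ell_{u,2})/K,\,-M,\,M\big).$$

*For every $K$, $\eta>0$ and $M\in[1,\infty]$, some i.i.d. instance has $\max\{\mathbb E\,\mathrm{Reg}_H,\mathbb E\,\mathrm{Viol}_H\}\ge1/(64\sqrt U)$.*

**Discussion of the guarantees.** Under the hypotheses of Theorem 2, our shortfall and violation bounds are jointly optimal up to a constant whenever

$$K\le\frac{\sqrt{TEH/k}}{1+\log(E/k)} .$$

For i.i.d. scores and fixed $E$ and $k$, order $\sqrt H$ updates therefore give the optimal $1/\sqrt H$ rate. Greedy OGD with a constant step needs order $H$ updates.

The dependence on $E$ also improves. When the attainable score per token is of order $k$, the SOLP bounds are at least of order $E\sqrt{k/U}$ for shortfall and $E^{3/2}\sqrt{k/U}$ for balance. Even with arbitrary dependence inside each batch ($T=K$), Corollary 1 gives $O(\sqrt{kE/U})$ for both.

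For fixed $E$ and $k$, the bound on $\mathrm{Imb}_H$ vanishes as $U$ and $K/T$ grow. In contrast, the proof of Proposition 4 exhibits greedy OGD sending every batch to a single expert.

The master theorem is proved in Appendix A. Its consequences are in Appendix B, and the lower bounds are in Appendix C.

## 5 CONCLUSION

With stationary scores and independent sequences, one load measurement per batch is enough to make the cost of batching additive. One gap remains: we do not know whether the factor $1+\log(E/k)$ in the batch term is necessary for routers that see only loads. Our constants are not optimized. As in SOLP, scores are exogenous, so the results do not describe how randomized routing affects training.

## A THE MASTER ALLOCATION THEOREM

### A.1 Setting and algorithm

Let $\mathcal X\subseteq\{0,1\}^m$, and assume that $\mathcal P=\operatorname{conv}\mathcal X$ contains a strictly positive vector. A request $\omega=(c,A)$ consists of a bounded reward vector $c\in\mathbb R^m$ and a consumption matrix $A\in\mathbb R_+^{d\times m}$. Every column of $A$ sums to at most $1$, and $Ax\in[0,1]^d$ for $x\in\mathcal X$.

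Batch $u$ has a deterministic size $K_u\le K$. Write $t_u=\sum_{v\le u}K_v$ and $H=t_U$. Each batch is a union of fixed sequences of at most $T$ requests. Distinct sequences are independent, and each request has law $\mathcal D$.

The average consumption should lie in a nonempty compact convex set $\mathcal C\subseteq\prod_e[0,\rho_e]$. The benchmark $\mathrm{OPT}_H$ maximizes $\sum_i c_i^\top x_i$ over $x_i\in\mathcal P$ subject to $H^{-1}\sum_iA_ix_i\in\mathcal C$. We assume this program is almost surely feasible.

A *policy* is a measurable map $\pi$ from requests to $\mathcal P$. Put

$$R(\pi)=\mathbb E_\omega[c^\top\pi(\omega)],\qquad p(\pi)=\mathbb E_\omega[A\pi(\omega)],\qquad R^*=\sup\{R(\pi):p(\pi)\in\mathcal C\}.$$

If $(x_i^*)$ solves the hindsight program, then $\pi(\omega)=H^{-1}\sum_i\mathbb E[x_i^*\mid\omega_i=\omega]$ has $p(\pi)\in\mathcal C$ by convexity. Hence

$$\mathbb E\,\mathrm{OPT}_H\le HR^*. \tag{3}$$

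Fix $\nu>0$ and let $\psi(x)=\sum_j\big(x_j\log(x_j/\nu)-x_j+\nu\big)\ge0$. Suppose that $\Omega$ and $\Gamma>0$ satisfy:

- **(A1)** $\mathbb E_\omega\psi(\pi(\omega))\le\Omega$ whenever $p(\pi)\in\mathcal C$.
- **(A2)** $R(\pi)\le R^*+\Gamma\operatorname{dist}_1(p(\pi),\mathcal C)$ for every policy $\pi$.

Set $B=4\Gamma$, $s_e=K\rho_e+\sqrt{TH\rho_e}+8T$ and $\lambda_0=0$. In batch $u$, use the policy

$$\pi_u(\omega)=\arg\max_{x\in\mathcal P}\{\langle\theta_u,x\rangle-\psi(x)\},\qquad \theta_u=\frac{t_uc-A^\top\big(\sum_{v<u}K_v\lambda_v+K_u\lambda_{u-1}\big)}{16BK}. \tag{4}$$

Draw $x_i\in\mathcal X$ with mean $\pi_u(\omega_i)$, using fresh randomness for each request. Observe the batch total $\ell_u=\sum_iA_ix_i$, and update

$$\lambda_u=\arg\max_{\|\lambda\|_\infty\le B}\Big\{\langle\lambda,\ell_u\rangle-K_u\max_{q\in\mathcal C}\langle\lambda,q\rangle-\frac1{2B}\sum_es_e(\lambda_e-\lambda_{u-1,e})^2\Big\}. \tag{5}$$

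### A.2 Local smoothness

**Lemma 5.** *Let $F(\theta)=\max_{y\in\mathcal P}\{\langle\theta,y\rangle-\psi(y)\}$, and let $x$ be the maximizer at $\theta$. If $\|z\|_\infty\le1$, then*

$$F(\theta+z)\le F(\theta)+\langle z,x\rangle+\sum_jx_jz_j^2 .$$

*Proof.* The derivative of $t\log t$ at $0$ is $-\infty$, and $\mathcal P$ contains a positive vector, so $x>0$. First-order optimality gives, for $y\in\mathcal P$,

$$\langle\theta,y\rangle-\psi(y)\le F(\theta)-\sum_j\big(y_j\log(y_j/x_j)-y_j+x_j\big).$$

Add $\langle z,y\rangle$ and maximize the right side over all $y\ge0$. The maximum occurs at $y_j=x_j\exp(z_j)$ and equals $F(\theta)+\sum_jx_j(\exp(z_j)-1)$. Finally, $\exp(t)-1\le t+t^2$ for $|t|\le1$. ∎

### A.3 The guarantee

**Theorem 6 (Master theorem).** *In the setting of A.1, assume (A1) and (A2). Put $S=\sum_es_e$ and $W=64K\Omega+11S$. For the algorithm (4)–(5), there are random points $q_u\in\mathcal C$ such that:*

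*(a)* $\displaystyle\mathbb E\Big[\mathrm{OPT}_H-\sum_ic_i^\top x_i\Big]\le HR^*-\mathbb E\sum_ic_i^\top x_i\le\Gamma W;$

*(b)* $\displaystyle\mathbb E\sum_e\max_I\Big|\sum_{u\in I}(\ell_{u,e}-K_uq_{u,e})\Big|\le W$, *where $I$ ranges over intervals;*

*(c)* $\displaystyle\mathbb E\sum_u\|\ell_u-K_uq_u\|_1\le W+2\sqrt{USW}.$

*Proof.* Dividing rewards and prices by $B$ changes no decision. We may therefore assume $B=1$ and $\Gamma=1/4$. Products, squares and absolute values of vectors are taken coordinatewise. Write

$$\delta_u=\lambda_u-\lambda_{u-1},\qquad p_u=p(\pi_u),\qquad \xi_u=\ell_u-K_up_u .$$

Note that $\|\delta_u\|_\infty\le2$. Let $\mathbb E_u$ denote expectation conditional on the history before batch $u$. Under this conditioning, $\ell_{u,e}$ is a sum of independent variables in $[0,T]$, one for each sequence. Thus

$$\mathbb E_u\xi_u=0,\qquad \mathbb E_u\xi_{u,e}^2\le T\,\mathbb E_u\ell_{u,e}. \tag{6}$$

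**Step 1: decompose the load.** The optimality condition for (5) is

$$\ell_u=K_uq_u+s\delta_u+r_u, \tag{7}$$

where $q_u$ maximizes $\langle\lambda_u,\cdot\rangle$ on $\mathcal C$ and $r_u$ lies in the normal cone of $[-1,1]^d$ at $\lambda_u$. The vector $r_u$ is the load discarded by clipping. It satisfies

$$\langle\lambda_u,r_u\rangle=\|r_u\|_1. \tag{8}$$

Define

$$D=HR^*-\sum_uK_uR(\pi_u),\quad Q=\sum_u\langle s,\delta_u^2\rangle,\quad M=\sum_u\|r_u\|_1,\quad J=\sum_u\langle|\xi_u|,|\delta_u|\rangle .$$

Since $\pi_u$ is determined before batch $u$, we have $\mathbb ED=HR^*-\mathbb E\sum_ic_i^\top x_i$.

**Step 2: compare policies.** Fix the realized prices and an arbitrary request $\omega=(c,A)$. Put $\beta=1/(16K)$ and $G_u=\beta\sum_{v\le u}K_v(c-A^\top\lambda_v)$. Then

$$G_u=\theta_u-\beta K_uA^\top\delta_u,\qquad G_{u-1}=\theta_u-\beta K_u(c-A^\top\lambda_{u-1}).$$

The column-sum condition gives $\|\beta K_uA^\top\delta_u\|_\infty\le1/8$. With Cauchy–Schwarz it also gives $(A^\top\delta_u)^2\le A^\top\delta_u^2$.

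Bound $F(G_u)$ from above by Lemma 5 at $\theta_u$. Bound $F(G_{u-1})$ from below by evaluating its objective at $\pi_u(\omega)$. This yields

$$F(G_u)-F(G_{u-1})\le\beta K_u\langle c-A^\top\lambda_u,\pi_u(\omega)\rangle+\beta^2K_u^2\langle A\pi_u(\omega),\delta_u^2\rangle .$$

Let $\pi$ be any policy with $p(\pi)\in\mathcal C$. We have $F(G_0)\le0$ and $F(G_U)\ge\langle G_U,\pi(\omega)\rangle-\psi(\pi(\omega))$. Sum over $u$, divide by $\beta$, and integrate over $\omega\sim\mathcal D$ with the prices held fixed. By (A1),

$$HR(\pi)-\sum_uK_uR(\pi_u)+\sum_uK_u\langle\lambda_u,p_u-p(\pi)\rangle\le16K\Omega+\frac1{16}\sum_u\langle K_up_u,\delta_u^2\rangle .$$

Use $\langle\lambda_u,p(\pi)\rangle\le\langle\lambda_u,q_u\rangle$ and take the supremum over $\pi$:

$$D+\sum_uK_u\langle\lambda_u,p_u-q_u\rangle\le16K\Omega+\frac1{16}\sum_u\langle K_up_u,\delta_u^2\rangle. \tag{9}$$

**Step 3: charge curvature to clipping.** By (7), $K_u(p_u-q_u)=s\delta_u+r_u-\xi_u$. Also,

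$$\sum_u\langle\lambda_u,s\delta_u\rangle=\tfrac12\langle s,\lambda_U^2\rangle+\tfrac12Q.$$

Together with (8) and $\lambda_u=\lambda_{u-1}+\delta_u$, this gives

$$\sum_uK_u\langle\lambda_u,p_u-q_u\rangle\ge\tfrac12Q+M-J-\sum_u\langle\lambda_{u-1},\xi_u\rangle .$$

Since $K_uq_u\le s$ and $|\delta_u|\le2$, equation (7) also gives $K_up_u\le3s+|r_u|+|\xi_u|$. Therefore

$$\sum_u\langle K_up_u,\delta_u^2\rangle\le3Q+4M+2J .$$

Substituting both estimates into (9),

$$D+\tfrac5{16}Q+\tfrac34M\le16K\Omega+\tfrac98J+\sum_u\langle\lambda_{u-1},\xi_u\rangle .$$

Young's inequality gives $\frac98J\le\frac14Q+2\sum_{u,e}\xi_{u,e}^2/s_e$. The last sum in the display has mean zero by (6). Hence

$$\mathbb ED+\tfrac1{16}\mathbb EQ+\tfrac34\mathbb EM\le16K\Omega+2\sum_{u,e}\frac{\mathbb E\xi_{u,e}^2}{s_e}. \tag{10}$$

**Step 4: charge variance to clipping.** Summing (7) gives $\sum_u\ell_{u,e}\le H\rho_e+s_e+\sum_u|r_{u,e}|$. By (6) and the definition of $s_e$,

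$$\frac2{s_e}\sum_u\mathbb E\xi_{u,e}^2\le2\sqrt{TH\rho_e}+2T+\tfrac14\mathbb E\sum_u|r_{u,e}|\le2s_e+\tfrac14\mathbb E\sum_u|r_{u,e}| .$$

Thus (10) becomes

$$\mathbb ED+\tfrac1{16}\mathbb EQ+\tfrac12\mathbb EM\le16K\Omega+2S. \tag{11}$$

In particular $\mathbb ED\le W/4=\Gamma W$. With (3), this proves (a).

**Step 5: bound the violations.** Consider the deterministic policy $\bar\pi(\omega)=H^{-1}\mathbb E\sum_uK_u\pi_u(\omega)$, where the expectation is over the run. It satisfies $HR(\bar\pi)=HR^*-\mathbb ED$ and $Hp(\bar\pi)=\mathbb E\sum_u\ell_u$.

By (7) and convexity of $\mathcal C$, we have $H\operatorname{dist}_1(p(\bar\pi),\mathcal C)\le S+\mathbb EM$. Now (A2) gives $\mathbb ED\ge-\frac14(S+\mathbb EM)$. Inserting this into (11),

$$\tfrac14\mathbb EQ+\mathbb EM\le64K\Omega+9S=W-2S .$$

The terms $s\delta_u$ in (7) telescope on every interval. The random quantity in (b) is therefore at most $2S+M$, which proves (b). By Cauchy–Schwarz, the random quantity in (c) is at most $M+\sqrt{USQ}$. Jensen's inequality and $\mathbb EQ\le4W$ prove (c). ∎

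## B CONSEQUENCES FOR ROUTING AND PACKING

### B.1 A dimension-free penalty

The following lemma verifies (A2) with $\Gamma=2$. It is an analogue, for routing with guardrails, of the transport rounding of Altschuler et al. (2017).

**Lemma 7.** *Let $\mathcal P$ be the routing polytope, let scores lie in $[0,1]^E$, and let $k'\in[k_{\min},k_{\max}]$. For each policy $\pi$, there is a policy $\pi'$ with mean load $(k'/E)\mathbf 1$ and*

$$R(\pi')\ge R(\pi)-2v,\qquad\text{where } v=\|p(\pi)-(k'/E)\mathbf 1\|_1 .$$

*Proof.* First correct the total $a=\mathbf 1^\top p(\pi)$. If $a>k'$, mix $\pi$ with a coordinatewise smaller policy whose entries always sum to $k_{\min}$. If $a<k'$, mix it with a coordinatewise larger policy whose entries always sum to $k_{\max}$. Choose the mixture to have mean total $k'$.

The mean load moves by $|a-k'|\le v$ in $\ell_1$, and the reward falls by at most $v$. The distance to the target is now at most $2v$.

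Next, take experts with current mean loads $p_e>k'/E>p_f$. Put $b=\min\{p_e-k'/E,\ k'/E-p_f\}$. Since $\mathbb E_\omega(\pi_e-\pi_f)_+\ge p_e-p_f\ge b$, some $t\in[0,1]$ satisfies $t\,\mathbb E_\omega(\pi_e-\pi_f)_+=b$.

For each request, move mass $t(\pi_e-\pi_f)_+$ from $e$ to $f$. The result stays in $\mathcal P$ and loses at most $b$ in reward. The distance falls by $2b$, and at least one more coordinate reaches its target. After at most $E$ such moves the load is exact, at a further cost of at most $v$. ∎

### B.2 Proof of Corollary 1

Take $m=d=E$, $A=I$, $\mathcal C=\{\rho\mathbf 1\}$ and $\nu=\rho_e=\rho$. Because $x_e\le1$,

$$\psi(x)\le(\mathbf 1^\top x)\log(E/k)-\mathbf 1^\top x+k .$$

Thus (A1) holds with $\Omega=k\log(E/k)$. Lemma 7 gives $\Gamma=2$. The optimality conditions of (4) and (5) reduce to (1) and (2).

The hypothesis $H\ge TE/k$ implies $TE\le\sqrt{TkEH}$, so $S\le kK+9\sqrt{TkEH}$. Hence $S\le9H\varepsilon$ and $W\le99H\varepsilon$. Theorem 6 gives all three bounds, using $99+2\sqrt{891U}\le160\sqrt U$ for the last. ∎

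### B.3 Proof of Proposition 3

Route the first batch with the constant policy $\rho\mathbf 1$. It contributes at most $2kK$ to the expected unnormalized violation. If $U=1$ we are done, since $\mathrm{OPT}_H\le kH$.

Otherwise, simulate (4)–(5) on the first $H-K$ tokens, treating each sequence as one batch. Use the parameters $\Omega$ and $\Gamma$ from B.2. Since $k(1+\log(E/k))\le E$ and $TE\le kH$, the simulation has $W=O(\sqrt{TkEH})$, which is also $O(kH)$.

Route real sequence $j+K/T$ with the simulated policy $\pi_j$. This policy depends only on finished batches, so the router is frozen. After the first batch it earns the same expected score as the simulation. By (3), Theorem 6(a) and $R^*\le k$, its expected unnormalized shortfall is at most $kK+2W$.

The simulated load and the real load after the first batch each differ from $T\sum_jp(\pi_j)$ by a sum of martingale differences. By (6), each such sum has expected squared Euclidean norm at most $T(kH+W)$. Its expected $\ell_1$ norm is therefore $O(\sqrt{TkEH})$. Theorem 6(b) and the triangle inequality bound the violation. ∎

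### B.4 Pooled budgets, hard capacities and drift

**Corollary 8 (Budget pooled across layers).** *Let each token carry exogenous scores in $[0,1]^{LE}$ for $L$ layers, under the sampling model of Section 2. Take*

$$\mathcal C=\Big\{\big(\tfrac{k_l}E\mathbf 1\big)_{l\le L}:\ k_l\in[k_{\min},k_{\max}],\ \sum_lk_l\le Lk\Big\}.$$

*If $H\ge TE/k_{\max}$, then the expected normalized shortfall of (4)–(5), and the expected $\ell_1$ distance of its average load from $\mathcal C$, are at most*

$$L\cdot O\Big(\frac{k_{\max}+k\log(E/k)}U+\sqrt{\frac{Tk_{\max}E}H}\Big).$$

*Proof.* Use the product of $L$ routing polytopes, with $A=I$, $\rho_e=k_{\max}/E$ and $\nu=k/E$. The bound on $\psi$ in B.2 gives $\Omega=Lk(1+\log(E/k))$. For (A2), take the point of $\mathcal C$ nearest to $p(\pi)$ and apply Lemma 7 in each layer. This gives $\Gamma=2$. Now apply Theorem 6. ∎

**Corollary 9 (Packing with no violation).** *Suppose requests are i.i.d., and at most one of $m$ options may be chosen for each. Options have rewards in $[0,1]$ and nonnegative consumption vectors of $\ell_1$ norm at most $1$. Resource $e\le d$ has capacity $H\rho_e>0$. Run (4)–(5), stopping at the first chosen option that does not fit. No capacity is exceeded, and the expected cumulative regret is at most*

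$$K+\frac{1}{\rho_{\min}}\,O\Big(K\big(1+\log m+\textstyle\sum_e\rho_e\big)+\sum_e\sqrt{H\rho_e}+d\Big),$$

*where $\rho_{\min}=\min_e\rho_e$.*

*Proof.* Take $\mathcal C=\prod_e[0,\rho_e]$, $\nu=1/m$ and $\Omega=1+\log m$. A policy whose load is at distance $v$ from $\mathcal C$ becomes feasible after division by $1+v/\rho_{\min}$. Since $R^*\le1$, (A2) holds with $\Gamma=1/\rho_{\min}$.

Let $V$ be the random quantity in Theorem 6(b) for the unstopped run. Consumption of resource $e$ through batch $u$ is at most $t_u\rho_e+V$. Every batch with $t_u\le H-V/\rho_{\min}$ therefore fits, and stopping loses at most $K+V/\rho_{\min}$. The total expected regret is at most $K+2W/\rho_{\min}$. ∎

**Proposition 10 (Drift).** *In Corollary 1, let an adversary that cannot see later batches replace an expected number $\Delta$ of score vectors by others in $[0,1]^E$. The bounds on $\mathrm{Reg}_H$, $\mathrm{Viol}_H$ and $\mathrm{Win}_H$ increase by $O(k_{\max}\Delta/H)$, with no change to the router.*

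*Proof.* Normalize as in Theorem 6. Let $\ell_u^\circ$ be the load that the same policy and the same sampling shifts would produce on the original scores. Then $Z=\mathbb E\sum_u\|\ell_u-\ell_u^\circ\|_1\le2k_{\max}\Delta$.

Equations (6) and (7) hold for $\ell_u^\circ$, with $r_u^\circ=r_u+\ell_u^\circ-\ell_u$. In place of (8) we have

$$\langle\lambda_u,r_u^\circ\rangle\ge\|r_u^\circ\|_1-2\|\ell_u-\ell_u^\circ\|_1 .$$

The proof of Theorem 6 therefore applies to the original scores and these loads, with $16K\Omega+2Z$ in place of $16K\Omega$. Returning to the altered scores changes the loads by $Z$ in expected total $\ell_1$ norm. It changes the optimum and the earned score by at most $k_{\max}\Delta$ each in expectation. ∎

## C LOWER BOUNDS

### C.1 Proof of Theorem 2

We embed many multisecretary problems into one routing instance. The use of rare intermediate values follows the lower-bound arguments for that problem (Kleinberg, 2005; Arlotto & Gurvich, 2019).

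**Reduction to $T=1$.** We prove the bound for $T=1$ while allowing fractional decisions in $\mathcal P$. For general $T$, repeat one score throughout each sequence and average the router's decisions within it. This gives a fractional frozen router with horizon $H/T$, batch size $K/T$ and the same normalized errors. So assume $T=1$ and $\rho H\ge C_0$.

**The instances.** Choose $g=\lfloor E/(2k)\rfloor$ disjoint blocks of $k$ experts. They contain at least $E/4$ experts in total, and $g\rho\le1/2$.

For $a+b\le2\rho$, define $\mathcal D(a,b)$ as follows. For each block, with probability $a$ the token is *high* for that block: it scores $1$ there and $0$ elsewhere. With probability $b$ it is *middle* for that block: it scores $1/2$ there and $0$ elsewhere. All remaining tokens score $0$ everywhere.

For an expert $e$ in a block, put

$$O_e=\max\Big\{\sum_ic_{i,e}y_i:\ y\in[0,1]^H,\ \sum_iy_i\le\rho H\Big\}.$$

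We claim that $\mathrm{OPT}_H\ge\sum_eO_e$. For each block, take a maximizer supported on that block's tokens. Let $y_i$ be the resulting weight of token $i$, with $y_i=0$ for all-zero tokens. Then $Y=\sum_i(1-y_i)\ge H/2$.

After assigning weight $y_i$ to every expert in the block of token $i$, the unmet demands $z_e$ of all $E$ experts satisfy $0\le z_e\le\rho H\le Y$ and $\sum_ez_e=kY$. Add $(1-y_i)z/Y$ to the assignment of token $i$. All entries then lie in $[0,1]$, each token has total $k$, and each expert has load $\rho H$. This proves the claim.

It follows that $H(\mathrm{Reg}_H+\mathrm{Viol}_H)\ge\sum_e\mathcal L_e$, where the sum is over block experts and

$$\mathcal L_e=O_e-\sum_ic_{i,e}x_{i,e}+\Big|\sum_ix_{i,e}-\rho H\Big| .$$

Each $\mathcal L_e$ is nonnegative, because removing excess load costs at most $1$ per unit.

Fix $e$. Let $n_{\rm hi}$ and $n_{\rm mid}$ count the high and middle tokens of its block. If $n_{\rm hi}\ge\rho H$, then $O_e=\rho H$. If $n_{\rm hi}+n_{\rm mid}\le\rho H$, then $O_e=\sum_ic_{i,e}$. Consequently,

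$$n_{\rm hi}\ge\rho H\ \Longrightarrow\ \mathcal L_e\ge\tfrac12\sum_{i\text{ middle}}x_{i,e}, \tag{12}$$

$$n_{\rm hi}+n_{\rm mid}\le\rho H\ \Longrightarrow\ \mathcal L_e\ge\tfrac12\sum_{i\text{ middle}}(1-x_{i,e}). \tag{13}$$

**The sampling term.** Put $h=\sqrt{\rho H}$ and use $\mathcal D(\rho,h/H)$. Let $\mathcal G$ be the event that, among the first $\lfloor H/2\rfloor$ tokens, the high count is within $2h$ of its mean and the middle count lies in $[h/4,h]$. Chebyshev's inequality gives $\Pr(\mathcal G)\ge1/2$ for large $C_0$.

Consider two disjoint events for the remaining tokens:

- their high count exceeds its mean by at least $2h$;
- their high count is at least $4h$ below its mean, and their middle count is at most $h$.

This high count is binomial with variance at least $h^2/4$. This middle count has mean and variance at most $2h/3$. By the Berry–Esseen and Chebyshev inequalities, each event has probability at least an absolute constant $\gamma>0$ for large $C_0$. Both events are independent of the scores and decisions in the first half.

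On $\mathcal G$, the first event implies the hypothesis of (12), and the second implies that of (13). Keep only first-half tokens in those two sums and add the contributions:

$$\mathbb E\mathcal L_e\ge\Pr(\mathcal G)\cdot\gamma\cdot\frac12\cdot\frac h4\ge\frac{\gamma h}{16}.$$

Summing over the block experts gives $\mathbb E[\mathrm{Reg}_H+\mathrm{Viol}_H]\ge\frac\gamma{64}\sqrt{kE/H}$.

**The batch term.** Let $\mathcal D^+=\mathcal D(3\rho/2,\rho/2)$ and $\mathcal D^-=\mathcal D(0,\rho/2)$. For $i\le K$, let $\alpha_i$ be the mean of $x_{i,e}$ given that token $i$ is middle for the block of $e$. The router is frozen, so $\alpha_i$ is the same under both laws.

For large $C_0$, Chebyshev's inequality gives two facts about the other $H-1$ tokens. Under $\mathcal D^+$ they include at least $\rho H$ high tokens with probability at least $1/2$. Under $\mathcal D^-$ they include at most $\rho H-1$ middle tokens with probability at least $1/2$. These events are independent of $(c_i,x_i)$. By (12) and (13),

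$$\mathbb E^+\mathcal L_e+\mathbb E^-\mathcal L_e\ge\sum_{i\le K}\frac12\cdot\frac\rho2\cdot\frac12\big(\alpha_i+(1-\alpha_i)\big)=\frac{K\rho}8 .$$

One of the two laws therefore has $\mathbb E[\mathrm{Reg}_H+\mathrm{Viol}_H]\ge k/(64U)$. Taking the worst of the three instances proves the theorem. ∎

### C.2 Proof of Proposition 4

**Small steps.** Suppose $\eta\le1/(4\sqrt U)$, and give every token the score $(1/2,0)$. The difference $\mu$ rises by $\eta$ per batch until it is at least $1/2$. From then on it stays in $[1/4,3/4]$. The clip is never active, so the final value $\mu_U$ satisfies

$$\mathrm{Viol}_H=\frac{\mu_U}{\eta U}\ge\min\Big\{1,\frac1{4\eta U}\Big\}\ge\frac1{\sqrt U}.$$

**Large steps.** Otherwise put $a=\min\{\eta,1\}\ge1/(4\sqrt U)$. Use scores $(z,0)$ with $z$ uniform on $\{a/4,3a/4\}$.

If $\eta\le M$, then $\mu$ alternates between $0$ and $\eta$. If $\eta>M$, it alternates between a nonpositive value and $M$. In both cases whole batches go alternately to experts 1 and 2. The expected score is $aH/4$.

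In hindsight, pair the tokens and send the larger score in each pair to expert 1. This assignment is balanced and earns $(H/2)(5a/8)$ in expectation. Hence $\mathbb E\,\mathrm{Reg}_H\ge a/16\ge1/(64\sqrt U)$. ∎
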